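# Matroid Intersection with Relaxed Priority Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In the matroid intersection problem with priority constraints of Kamiyama (2013), a common independent set must contain as many elements of a given set $A$ as possible. We allow it to contain $d$ fewer, and maximize an integer weight. For matroids given by independence oracles, we determine how far a polynomial-time algorithm must exceed the tolerance $d$. Finding any improvement over the unrelaxed optimum needs exponentially many queries for every fixed $d\ge1$, but takes polynomial time if tolerance $d+1$ is accepted. Reaching the optimal weight in time polynomial in the input, $d$ included, is impossible with tolerance $d+o(d)$, but possible with tolerance $109d$.

**Keywords:** Discrete optimization, matroid intersection, priority constraint, query complexity

## 1. Introduction

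Suppose that the edges in a subset $A$ of a bipartite graph have priority over the others. A rank-maximal matching [11] never gives up an edge of $A$, however much could be gained elsewhere. It is natural to soften this rule, and to seek a maximum-weight matching among those that fall at most $d$ short of the largest possible number of edges of $A$. For fixed $d$ this is easy, because one can guess the at most $d$ places where complementary slackness fails (see [6] for arguments of this kind).

For $d=0$, the passage from matchings to common independent sets of two matroids is well understood. Kamiyama [12] proved an augmentability theorem for two priority classes by deleting "bad" arcs from the exchange graph. Huang, Kakimura and Kamiyama [10] treated any number of classes.

This paper asks how much survives for $d\ge1$. We consider two tasks: *improving* on the best weight available with tolerance $0$, and *reaching* the best weight available with tolerance $d$. For general matroids on $n$ elements, given by independence oracles, and arbitrary integer weights, we prove the following.

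| Task | Lower bound (randomized) | Polynomial time (deterministic) |
|---|---|---|
| Improving | tolerance $d$ needs $\Omega(2^{n/2}/\sqrt n)$ queries, for each fixed $d\ge1$ | tolerance $d+1$ |
| Reaching | tolerance $d+o(d)$ needs superpolynomially many queries, when $d$ is part of the input | tolerance $109d$ |

Thus the unavoidable excess is exactly one for the first task, and of order $d$ for the second. For $d=1$, the exponential bound already holds for the two-class rank-maximal objective $|I\setminus A|$. (The objective $|I|$, which is equivalent when $d=0$, remains easy for all $d$: one maximizes $|I\cap A|$ for each size.)

The closest earlier lower bound is due to Hörsch, Imolay, Mizutani, Oki and Schwarcz [9]. They hide one solution in a sparse paving matroid to show that a parity constraint on common bases is intractable. As noted in [4], it follows that prescribing $|I\cap A|$ is intractable. Our second lower bound is a direct adaptation of their idea. Used in this way, the idea hides only $n^{O(d)}$ candidates within distance $d$ of the maximum. Our first lower bound adds two flats, which bring exponentially many candidates to distance exactly $d$.

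On the positive side, exact constraints can be handled in randomized pseudo-polynomial time for matroids represented over a common field [3]. For general matroids, the approximation scheme for budgeted matroid intersection [2] gives up part of the weight, which our algorithms may not do. Augmenting along cycles with few costly edges is a known technique for bipartite matchings [5]. The obstacle for matroids is that such a cycle may fail to give a common independent set, while the usual repair by shortcuts may give up many more elements of $A$. Our main work is to control this repair.

Section 2 defines the problems, and Section 3 recalls known results. Section 4 classifies the arcs of the exchange graph. Section 5 states and proves the theorems, and Section 6 lists what remains open.

## 2. Preliminaries

We write $X+x$ for $X\cup\{x\}$, $\triangle$ for symmetric difference, and $\chi_X$ for the characteristic vector of $X$. For a statement $P$, the number $[P]$ is $1$ if $P$ holds and $0$ otherwise.

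We are given matroids $\mathbf M_1,\mathbf M_2$ on a set $E$ of size $n$, with rank functions $\rho_1,\rho_2$. We are also given $A\subseteq E$, weights $w\colon E\to\mathbb Z$, and an integer $d$ with $1\le d\le n$. Let $\alpha$ be the maximum of $|I\cap A|$ over common independent sets $I$. Define the **loss** of $I$ by $\lambda(I):=\alpha-|I\cap A|$, and put
$$\mathrm{OPT}_j:=\max\{w(I)\mid I\text{ is a common independent set},\ \lambda(I)\le j\}.$$

The **improvement problem** asks for a common independent set $I$ with $w(I)>\mathrm{OPT}_0$, or a correct report that $\mathrm{OPT}_d=\mathrm{OPT}_0$. The **optimization problem** asks for a common independent set $I$ with $w(I)\ge \mathrm{OPT}_d$. An algorithm has **tolerance** $d'$ if its output satisfies $\lambda(I)\le d'$.

For the algorithms it is convenient to work with bases. Add $n$ dummy elements of weight zero, none of them in $A$. Let $\mathbf N_i$ be the matroid whose bases are the $n$-element sets $B$ such that $B\cap E$ is independent in $\mathbf M_i$. It is a truncation of the direct sum of $\mathbf M_i$ and a free matroid. Adding or deleting dummies changes neither weight nor loss, so we may optimize over common bases of $\mathbf N_1,\mathbf N_2$.

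## 3. Matroid Intersection Problems

For a common base $B$, the **exchange graph** $G(B)$ has the $2n$ elements as vertices. For $y\in B$ and $x\notin B$, it has the arc $(y,x)$ if $B-y+x$ is a base of $\mathbf N_1$, and the arc $(x,y)$ if $B-y+x$ is a base of $\mathbf N_2$. We call these $\mathbf N_1$-arcs and $\mathbf N_2$-arcs.

**Theorem 3.1** (see [13, Chapter 39]). *If $B\triangle X$ is a base of $\mathbf N_i$, then the $\mathbf N_i$-arcs contain a perfect matching on $X$. If they contain exactly one perfect matching on $X$, then $B\triangle X$ is a base of $\mathbf N_i$.*

**Theorem 3.2** ([7]). *Let $B,S$ be bases of a matroid, and let $B',B''$ partition $B$. Then $S$ has a partition $S',S''$ such that $B'\cup S''$ and $B''\cup S'$ are bases.*

**Theorem 3.3** (see [13, Chapter 41] and [8, Section 6.5]). *A maximum-weight common base can be found in polynomial time. A rational point in the base polytopes of both matroids can be written in polynomial time as a convex combination of common bases.*

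A **cover** of a vertex set $X$ is a union of vertex-disjoint directed cycles whose vertex set is $X$. A cycle $C$ is **rigid** if it is the only cover of $V(C)$. By Theorem 3.1, $B\triangle V(C)$ is a common base whenever $C$ is rigid.

Our examples use the elementary split matroids of [1]. We include the short proof that they are matroids.

**Lemma 3.1** ([1]). *Let $Z_1,\dots,Z_k$ be sets, and let $r,r_1,\dots,r_k$ be nonnegative integers with $|Z_i\cap Z_j|\le r_i+r_j-r$ for $i\ne j$. The sets $X$ with $|X|\le r$ and $|X\cap Z_i|\le r_i$ for all $i$ are the independent sets of a matroid.*

*Proof.* Let $X,Y$ be such sets with $|X|<|Y|$. At most one $i$ has $|X\cap Z_i|=r_i$, since otherwise $|X|\ge r$. If there is none, any element of $Y\setminus X$ can be added to $X$. If there is one, then $|Y\setminus Z_i|>|X\setminus Z_i|$, and an element of $Y\setminus(X\cup Z_i)$ can be added. □

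## 4. Up, Level and Down Arcs

There is a partition $A_1,A_2$ of $A$ with $\alpha=\rho_1(A_1)+\rho_2(A_2)$. One may take for $A_2$ the first part of the Dulmage–Mendelsohn type decomposition [12, Lemma 4.1]. Thus
$$\lambda(B)=\sum_{i=1,2}\bigl(\rho_i(A_i)-|B\cap A_i|\bigr).\tag{4.1}$$

Fix a common base $B$. For an $\mathbf N_i$-arc $e$ between $y\in B$ and $x\notin B$, put $\delta(e):=[y\in A_i]-[x\in A_i]$. We call $e$ **up**, **level** or **down** according as $\delta(e)$ is $1$, $0$ or $-1$. Up arcs play the role of the bad arcs of [12].

For $y\in B$ and $x\notin B$, define
$$p(y):=[y\in A_1],\quad q(y):=[y\notin A_2],\quad p(x):=[x\notin A_2],\quad q(x):=[x\in A_1].$$
Then every arc satisfies
$$\delta(u,v)=p(u)-q(v).\tag{4.2}$$
Every cover $F$ of a set $X$ has $\delta(F)=|B\cap A|-|(B\triangle X)\cap A|$.

**Lemma 4.1.** *For each common base $S$, the set $B\triangle S$ has a cover $F_S$ with at most $\lambda(B)$ down arcs and at most $\lambda(S)$ up arcs. If $\lambda(B)=0$, then $G(B)$ has no down arc.*

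*Proof.* Apply Theorem 3.2 in $\mathbf N_i$ with $B':=B\cap A_i$. By counting, $B'\cap S''=B''\cap S'=\emptyset$. Theorem 3.1 then matches $B''\setminus S$ with $S''\setminus B$, and $B'\setminus S$ with $S'\setminus B$. Every down arc used has an end in $S''\cap A_i$, and $|S''\cap A_i|\le\rho_i(A_i)-|B'|$.

The matchings for $i=1,2$ together form a cover $F_S$. By (4.1) it has at most $\lambda(B)$ down arcs. The bound on up arcs follows from $\delta(F_S)=\lambda(S)-\lambda(B)$.

If $\lambda(B)=0$, a down $\mathbf N_i$-arc would give a base of $\mathbf N_i$ with more than $\rho_i(A_i)$ elements of $A_i$. □

A **circulation** is a multiset $R$ of arcs with equal in- and out-degree at every vertex. It decomposes into cycles. Let $\chi(R)$ be its vector of out-degrees. Given weights $f$, put $c(v):=f(v)$ for $v\notin B$ and $c(v):=-f(v)$ for $v\in B$. The **gain** of $R$ is $c(R):=c\cdot\chi(R)$. By (4.2), $\delta(R)$ is also a linear function of $\chi(R)$.

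A **chord** of a cycle $C$ is an arc $e\notin C$ with both ends on $C$. Let $C_e$ be the cycle formed by $e$ and the path of $C$ from the head of $e$ to its tail. It has fewer vertices than $C$. The next lemma is a form of the classical shortcut argument (cf. [13, Section 41.3]).

**Lemma 4.2.** *If $F\ne C$ is a cover of $V(C)$, then $\sum_{e\in F\setminus C}\chi(C_e)=j\,\chi(C)$ for some $j>0$.*

*Proof.* Removing $F$ from $\sum_{e\in F\setminus C}C_e+C$ leaves a circulation supported on $C$, that is, a multiple of $C$. Since $\chi(F)=\chi(C)$ and the sum is nonempty, the lemma follows. □

Call a cycle **light** if it has at most $d$ up arcs. Dynamic programming finds, for each length up to $2n$, a closed walk of maximum gain with at most $d$ up arcs. Such a walk splits into light cycles. Hence we can find in polynomial time a shortest light cycle of positive gain, and also a shortest one among the light cycles maximizing $c(C)/|V(C)|$.

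## 5. Main Results

The lower bounds apply to randomized algorithms that succeed with probability at least $1/2$.

**Theorem 5.1.** *Let $d,t\ge1$ and $n=4t+2d$. Solving the improvement problem with tolerance $d$ requires at least $\frac12\binom{2t}{t}-1$ queries, even if $\mathbf M_2$ is a partition matroid and all weights are $2$ or $3$. For $d=1$, the same bound holds with $w=\chi_{E\setminus A}$.*

**Theorem 5.2.** *Let $m>t\ge1$, $K\ge1$, $d=tK$ and $n=2m(K+1)$. Solving the optimization problem with tolerance less than $(1+1/t)d$ requires at least $\frac12\binom mt-1$ queries. Hence no algorithm with tolerance $d+o(d)$ has query complexity bounded by a polynomial independent of $d$.*

**Theorem 5.3.** *The improvement problem can be solved with tolerance $d+1$ in deterministic polynomial time.*

**Theorem 5.4.** *The optimization problem can be solved with tolerance $109d$ in deterministic polynomial time.*

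In the last two theorems, $d$ is part of the input and the weights are written in binary.

### 5.1. Proofs of Theorems 5.1 and 5.2

Let $U=\{a_1,\dots,a_m\}$ and $W=\{b_1,\dots,b_m\}$. For $R\subseteq\{1,\dots,m\}$, put
$$X_R:=\{b_i\mid i\in R\}\cup\{a_i\mid i\notin R\}.$$
Distinct sets $R,R'$ of equal size satisfy $|X_R\cap X_{R'}|\le m-2$.

In both constructions, $\mathbf M_1$ has one constraint for each $t$-element set $R$ other than a secret set $R^*$, and the only correct output determines $R^*$. Compare this with the reference matroid that has the constraints for all $R$. It will be clear that each query is answered differently from the reference for at most one $R^*$.

A deterministic algorithm with $k$ queries therefore follows its reference run for all but $k$ secrets, and succeeds for at most $k+1$ secrets. Averaging over a uniformly random $R^*$ gives $k+1\ge\frac12\binom mt$ for randomized algorithms.

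*Proof of Theorem 5.1.* Let $m=2t$, and add elements $y_0,\dots,y_{d-1},z_1,\dots,z_d$. Define $\mathbf L$ on $U\cup W\cup\{y_0,z_d\}$ by the constraints
$$|X|\le2t+1,\qquad |X\cap(U+y_0)|\le t+1,\qquad |X\cap(W+y_0)|\le t+1,$$
$$|X\cap(X_R+z_d)|\le2t\qquad(|R|=t,\ R\ne R^*).$$
The sets $U+y_0$ and $W+y_0$ share one element. Each shares $t$ elements with $X_R+z_d$. Two sets of the last kind share at most $2t-1$ elements. So $\mathbf L$ is a matroid by Lemma 3.1.

Let $\mathbf M_1$ be the direct sum of $\mathbf L$ and the rank-one uniform matroids on $\{z_j,y_j\}$ for $1\le j<d$. Let $\mathbf M_2$ allow one element from each pair $\{a_i,b_i\}$ and each pair $\{y_{j-1},z_j\}$. Put
$$A:=U\cup\{y_0,\dots,y_{d-1}\},\qquad w(I):=2|I|+|I\cap(W+z_d)|.$$

The constraints of $\mathbf M_1$ give $\alpha\le t+d$. Equality is attained by $X_R\cup\{y_0,\dots,y_{d-1}\}$ with $|R|=t$. This set has weight $w_0:=2(2t+d)+t$.

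Let $I$ be a common independent set with $w(I)>w_0$. Since $|I\cap(W+z_d)|\le t+2$, we have $|I|=2t+d$. So $I$ meets every pair of either matroid, and contains exactly one of $y_0,z_d$. If $y_0\in I$, then $|I\cap W|\le t$ and $w(I)\le w_0$, a contradiction. Hence $z_d\in I$. Following the pairs gives $I=X_R\cup\{z_1,\dots,z_d\}$ for some $R$, and then
$$w(I)=w_0+|R|-t+1,\qquad\lambda(I)=d+|R|-t.$$
Thus $|R|\ge t$ and $\lambda(I)\ge d$, which shows $\mathrm{OPT}_0=w_0$. Moreover, $\lambda(I)=d$ forces $R=R^*$, and this choice does give a common independent set. It is the only correct output.

Now let $d=1$ and use the weight $|I\setminus A|$. Since $|I|\le2t+1$, the optimum for loss zero is $t$. A better set of loss at most one has size $2t+1$ and at least $t+1$ elements of $W+z_1$. By the preceding paragraph, it is $X_{R^*}+z_1$. □

*Proof of Theorem 5.2.* Define $\mathbf L$ on $U\cup W$ by $|X|\le m$ and by $|X\cap X_R|\le m-1$ for $|R|=t$, $R\ne R^*$. Lemma 3.1 applies.

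Add elements $y_{ij},z_{ij}$ for $1\le i\le m$ and $1\le j\le K$, and let $A$ consist of these $y_{ij}$. Write $y_{i0}:=a_i$ and $z_{i,K+1}:=b_i$. Let $\mathbf M_1$ be the direct sum of $\mathbf L$ and the rank-one uniform matroids on $\{z_{ij},y_{ij}\}$ for $1\le j\le K$. Let $\mathbf M_2$ allow one element from each pair $\{y_{i,j-1},z_{ij}\}$ for $1\le j\le K+1$. Then $\alpha=mK$.

Put $w(I):=(m+1)|I|+|I\cap W|$, so that every common base of $\mathbf M_1,\mathbf M_2$ outweighs every smaller set. Following the pairs shows that these common bases correspond to the bases of $\mathbf L$ of the form $X_R$. The one corresponding to $R$ has loss $K|R|$ and weight $|R|$ plus a constant. So the only set with weight at least $\mathrm{OPT}_d$ and loss less than $(t+1)K$ is the one corresponding to $R^*$.

For the last assertion, fix $t$ larger than the degree of the polynomial. Then fix $K$ so large that the tolerance is less than $(1+1/t)d$, and let $m$ grow. □

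### 5.2. Proof of Theorem 5.3

The following lemma is the augmentability theorem for relaxed priorities.

**Lemma 5.1.** *Let $\lambda(B)=0$, and let $H$ be a shortest light cycle of positive gain. Suppose that $H$ is not rigid. Among the chords $e$ with $\delta(H_e)=d+1$, choose one that maximizes $c(H_e)$ and, subject to this, minimizes $|V(H_e)|$. Then $e$ exists, $c(H_e)>0$, and $H_e$ is rigid.*

*Proof.* There are no down arcs, so $\delta$ counts up arcs. Every chord $g$ of $H$ satisfies $\delta(H_g)\le d+1$. By the choice of $H$,
$$\text{every light cycle shorter than }H\text{ has gain at most }0.\tag{5.1}$$
By Lemma 4.2, some $H_g$ has positive gain. By (5.1) it is not light. Hence $\delta(H)=d$, the chord $e$ exists, and $D:=H_e$ has positive gain.

Suppose that $F\ne D$ is a cover of $V(D)$. Every $g\in F\setminus D$ is a chord of both $D$ and $H$. If $D_g$ avoids $e$, then $D_g=H_g$. If $D_g$ uses $e$, then
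$$\chi(D_g)=\chi(H_g)+\chi(D)-\chi(H).\tag{5.2}$$

We first consider the case where $\delta(D_g)=d+2$ for some $g\in F\setminus D$. Then $D_g$ uses $e$, and (5.2) gives $\delta(H_g)=d+1$. So $c(H_g)\le c(D)$ by the choice of $e$. The circulation $R:=D+F-D_g$ satisfies
$$\delta(R)=d,\qquad c(R)=c(D)-c(H_g)+c(H)>0.$$
It therefore contains a light cycle of positive gain inside $V(D)$. This contradicts (5.1).

Next we consider the case where $\delta(D_g)\le d+1$ for all $g\in F\setminus D$. Put $\theta:=c(D)/(d+1)>0$. Lemma 4.2 gives
$$\sum_{g\in F\setminus D}\bigl(c(D_g)-\theta\,\delta(D_g)\bigr)=0,\qquad\sum_{g\in F\setminus D}\delta(D_g)>0.\tag{5.3}$$
There are three kinds of terms.

- If $\delta(D_g)\le d$, then $c(D_g)\le0$ by (5.1).
- If $\delta(D_g)=d+1$ and $D_g=H_g$, then $c(D_g)<c(D)$ by the choice of $e$, because $D_g$ is shorter than $D$.
- If $\delta(D_g)=d+1$ and $D_g$ uses $e$, then $\delta(H_g)=d$ by (5.2). So $c(H_g)\le0$, and (5.2) gives $c(D_g)<c(D)$.

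Thus every term of the first sum is nonpositive, and it is negative whenever $\delta(D_g)>0$. This contradicts (5.3). □

*Proof of Theorem 5.3.* Find a common base $B$ with $\lambda(B)=0$ and $w(B)=\mathrm{OPT}_0$, by adding a large constant to the weights on $A$. Use the gains defined by $w$. If $\mathrm{OPT}_d>\mathrm{OPT}_0$, Lemma 4.1 gives a light cycle of positive gain. So if there is none, report equality.

Otherwise take $H$ as in Lemma 5.1. Return $B\triangle V(H)$ if it is a common base, and $B\triangle V(H_e)$ if it is not. □

### 5.3. Augmentation from a base of positive loss

To reach the optimum we must augment repeatedly. Down arcs then appear, and the proof of Lemma 5.1 no longer applies. We will instead take $O(d)$ carefully chosen shortcuts, move one third of the way along the resulting cycle, and decompose the fractional point obtained.

**Lemma 5.2.** *Let $B$ be a common base with $\lambda(B)\le d$, and let $f$ be integer weights. Let $\Delta$ be the maximum of $f(S)-f(B)$ over common bases $S$ with $\lambda(S)\le d$. In polynomial time, we can either correctly report that $\Delta=0$, or find a common base $S$ with*
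$$\lambda(S)\le109d,\qquad f(S)-f(B)\ge\max\{1,\Delta/(2n)\}.$$

*Proof.* If no light cycle has positive gain, then $\Delta=0$ by Lemma 4.1. Otherwise let $\mu>0$ be the maximum of $c(C)/|V(C)|$ over light cycles, and let $H$ be a shortest light cycle attaining it. Lemma 4.1 gives $\mu\ge\Delta/(2n)$. From now on we consider only vertices of $H$.

**Heights.** The numbers $c(v)-\mu$ sum to zero on $H$. So we can give each arc of $H$ a height such that
$$\pi^-(v)-\pi^+(v)=c(v)-\mu,$$
where $\pi^-(v)$ and $\pi^+(v)$ are the heights of the arcs of $H$ entering and leaving $v$. For every arc put $\psi(u,v):=\pi^-(v)-\pi^+(u)$.

Then $\psi$ vanishes on the arcs of $H$, and $\psi(F)=c(F)-\mu|V(F)|$ for every cover $F$. In particular, a chord $e$ has $\psi(e)=\psi(H_e)<0$ whenever $H_e$ is light.

Now add $i(2n)^{-5}$ to the height of the $i$-th arc of $H$, and redefine $\psi$ accordingly. The old height differences and $\mu$ are multiples of $1/|V(H)|$. Hence the heights become distinct, and negative values of $\psi$ stay negative. The value of a cover changes by less than $\mu$, so
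$$\text{every nonempty cover }F\text{ with }\psi(F)\ge0\text{ has }c(F)\ge\mu.\tag{5.4}$$
Since gains are integers, it suffices to find a common base $S$ with $\lambda(S)\le109d$ such that $B\triangle S$ has such a cover.

Every chord now has $\psi\neq0$. Call it **positive** if $\psi>0$. For a positive chord $e$, the cycle $H_e$ is not light. So $e$ is an up arc, $H$ has exactly $d$ up arcs, and $H_e$ contains all of them. If we cut $H$ open at one of its up arcs, all positive chords therefore point forward.

**Choosing shortcuts.** For a positive chord $e=(u,v)$, let $J(e)$ be the interval $[\pi^+(u),\pi^-(v)]$, of length $\psi(e)$. A dyadic interval is one of the form $[i2^k,(i+1)2^k]$ with $i,k\in\mathbb Z$. Let $Q(e)$ be the leftmost among the longest dyadic intervals contained in $J(e)$.

Sort the positive chords by decreasing length of $Q(e)$, then by position of $Q(e)$ from left to right, then by decreasing right end of $J(e)$. Chords that tie form a group. They have the same head, because heights are distinct.

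Start with $D:=H$ and process the chords in this order. If both ends of a chord are still on $D$, replace the path of $D$ from its tail to its head by the chord. Let $T$ be the set of chords of $H$ currently in $D$. A chord that leaves $D$ loses an end, so
$$\text{every processed chord with both ends on }D\text{ belongs to }T.\tag{5.5}$$
A group increases $|T|$ by at most one. Stop as soon as $|T|=72d$ at the end of a group.

Suppose that this never happens. By (5.5), the only positive chords inside $V(D)$ are those of $T$. Every cover of $V(D)$ has value $\psi(D)=\psi(T)$. So it contains all of $T$ and no negative chord, and hence equals $D$. Thus $D$ is rigid, and $S:=B\triangle V(D)$ is a common base of loss at most $74d$. As $\psi(D)\ge0$, we are done.

Assume therefore that $|T|=72d$. From now on we consider only vertices of $D$.

**A potential that singles out $T$.** Let the last processed chord have $Q(e)=[j\gamma,(j+1)\gamma]$, and let $h$ be the right end of $J(e)$. By the maximality of $Q(e)$, we have $(j+1)\gamma\le h<(j+3)\gamma$. We call the following intervals **cores**, keeping only the finitely many that meet the range between the least and greatest heights:

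1. the dyadic intervals of length $2\gamma$;
2. the intervals $[i\gamma,(i+1)\gamma]$ with $i<j$;
3. the interval $[j\gamma,h]$.

By the definition of the order, a positive chord $e$ has been processed exactly when $J(e)$ contains a core. An interval of length $4\gamma$ contains a dyadic interval of length $2\gamma$. So (5.5) gives
$$\psi(e)\ge\gamma\quad(e\in T),\qquad\psi(e)<4\gamma\quad(e\notin T).\tag{5.6}$$

Every point is interior to at most two cores. Also, no core lies in the interior of another. Indeed, every core contains at least two multiples of $\gamma$. Only the interior of $[j\gamma,h]$ can contain two, and these are $(j+1)\gamma$ and $(j+2)\gamma$. But a core of the first kind contains three multiples, and a core of the second kind lies further left.

For a real number $\xi$, let $\Phi_0(\xi)$ count the cores whose right end is at most $\xi$. Let $\Phi_1(\xi)$ count those whose left end is less than $\xi$. Both functions are nondecreasing, and $0\le\Phi_1-\Phi_0\le2$. With $p,q$ as in (4.2), define
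$$\sigma(u,v):=\Phi_{q(v)}(\pi^-(v))-\Phi_{p(u)}(\pi^+(u)).$$

For an up arc, a core $[l,r]$ contributes $[\pi^-(v)\ge r]-[\pi^+(u)>l]$ to $\sigma$. This equals $1$ exactly when the arc is a positive chord whose interval contains the core. For $e\in T$ it never equals $-1$, since $J(e)$ contains a core and so is not interior to one. Level and down arcs have $\psi\le0$, and arcs of $H$ have $\psi=0$. We obtain the following bounds.

| Arc | Bound | Further bound if the arc is in $H$ |
|---|---|---|
| in $T$ | $\sigma\ge1$ | |
| up, not in $T$ | $\sigma\le0$ | $\sigma\ge-2$ |
| level | $\sigma\le0$ | $\sigma=0$ |
| down | $\sigma\le2$ | $\sigma\ge0$ |

**Claim 5.1.** *The point $\frac23\chi_B+\frac13\chi_{B\triangle V(D)}$ lies in both base polytopes.*

*Proof.* Split the arcs of $D$ into three classes. The first consists of the arcs of $D\setminus T$ whose tail is not the tail of a positive chord. The second consists of the other arcs of $D\setminus T$. The third is $T$.

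We show that the $\mathbf N_i$-arcs of each class form the only perfect matching of $\mathbf N_i$-arcs on their ends. Any other such matching has the same total $\psi$ and the same total $\sigma$.

For the first class, another matching would use a chord but no positive chord. Its total $\psi$ would be negative instead of zero.

An arc $(u,v)$ of the second class is skipped by a positive chord leaving $u$. So $p(u)=1$ and $(u,v)$ is not an up arc, which gives $q(v)=1$. Hence no positive chord enters $v$, and the same argument applies.

For the third class, all tails have $p=1$ and all heads have $q=0$. Another matching would replace some arcs of $T$ by up arcs outside $T$, which decreases the total $\sigma$.

By Theorem 3.1, each class gives a base of $\mathbf N_i$. The point is the average of these three bases. □

By Theorem 3.3, we can compute a distribution on polynomially many common bases $S$ whose mean is this point. Then $B\triangle S\subseteq V(D)$, and each vertex of $D$ lies in $B\triangle S$ with probability $1/3$. Take $F_S$ from Lemma 4.1, and let $Y$ be the number of its up arcs outside $T$.

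Each of $\psi,\sigma,\delta$ is a function of the head plus a function of the tail. So its expected total on $F_S$ is one third of its total on $D$.

**Claim 5.2.** $\mathbb E[Y]\le4d$.

*Proof.* Put $a:=\delta-\sigma$. By the table, $a\ge1$ on up arcs outside $T$, $a\ge0$ on level arcs, and $a\ge-3$ on down arcs. The cover $F_S$ has at most $d$ down arcs. Each arc of $T$ has $a\le0$ and lies in $F_S$ with probability at most $1/3$. Therefore
$$\tfrac13a(D)=\mathbb E[a(F_S)]\ge\mathbb E[Y]-3d+\tfrac13a(T).$$
On the other hand, $a\le3$ on the $d$ up arcs of $H$, and $a\le0$ on its other arcs. So $a(D)\le3d+a(T)$, and the claim follows. □

By (5.6), we have $\psi(T)\ge72d\gamma$ and $\psi(F_S)\le\psi(T)+4\gamma Y$. Whenever $Y>36d$, it follows that
$$\psi(F_S)<\psi(T)\,Y\Bigl(\frac1{36d}+\frac4{72d}\Bigr)=\frac{\psi(T)\,Y}{12d}.$$
By Claim 5.2, the bases with $Y>36d$ contribute less than $\psi(T)/3$ to $\mathbb E[\psi(F_S)]$. But this expectation equals $\psi(T)/3>0$. Hence some $S$ in the distribution has $Y\le36d$ and $\psi(F_S)>0$. Its loss is at most
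$$\lambda(B)+|T|+Y\le109d.$$
By (5.4), its gain is at least $\mu$. We find such a base by inspecting the loss and weight of each base in the distribution. □

### 5.4. Algorithm and proof of Theorem 5.4

For an integer $\tau$, the following algorithm either finds a common base of weight greater than $\tau$ and loss at most $109d$, or correctly reports that $\mathrm{OPT}_d\le\tau$.

**Algorithm 1**

1. Find a common base $B$ with $\lambda(B)=0$.
2. If $w(B)>\tau$, return $B$.
3. Put $\theta:=(\tau-w(B))/(d-\lambda(B))$ and $f:=(d-\lambda(B))(w+\theta\chi_A)$.
4. Starting from $B$, apply Lemma 5.2 repeatedly with weights $f$. Stop when it reports $\Delta=0$, when the loss becomes at least $d$, or after $\lceil2n\ln(2+\|f\|_1)\rceil$ applications. Let $B'$ be the resulting base.
5. If $B'=B$, report that $\mathrm{OPT}_d\le\tau$. Otherwise put $B:=B'$ and go to Step 2.

*Proof of Theorem 5.4.* Suppose that $\lambda(B)<d$ in Step 3, as is true initially. Then $\theta\ge0$, and a common base $S$ has $f(S)>f(B)$ exactly when
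$$w(S)>\tau-\theta\,(d-\lambda(S)).\tag{5.7}$$
If $\mathrm{OPT}_d>\tau$, an optimal base satisfies (5.7), and so $B'\ne B$. Thus the report in Step 5 is correct.

Let $B'\ne B$. Then $B'$ satisfies (5.7) and has loss at most $109d$. If $\lambda(B')\ge d$, then $w(B')>\tau$, and $B'$ is returned in Step 2. In particular, Step 3 is only reached with loss less than $d$.

Suppose that $\lambda(B')<d$. Each application of Lemma 5.2 multiplies the integer $\Delta$ by at most $1-1/(2n)$, so $B'$ maximizes $f$ among bases of loss at most $d$. Hence $B'$ has maximum weight among the bases of its loss, and the next value of $\theta$ depends only on $\lambda(B')$. By (5.7), this value is smaller than the present one. So Step 3 is executed at most $d+1$ times, and the running time is polynomial.

Algorithm 1 returns a base for $\tau=-\|w\|_1-1$, and does not for $\tau=\|w\|_1$. Binary search finds an integer $\tau$ such that it returns a base $B$ for $\tau$ and none for $\tau+1$. Then $w(B)\ge\tau+1\ge\mathrm{OPT}_d$. □

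## 6. Concluding Remarks

We have shown that the extension of priority constraints from bipartite matchings to oracle matroids breaks down at every positive tolerance. Tractability is restored by one extra unit of tolerance for improvement, and by a constant factor for optimization. We have not tried to optimize the constant $109$, and Theorem 5.2 does not exclude any fixed factor greater than one.

It also remains open whether, for each fixed $d\ge2$, the optimization problem can be solved with tolerance $d+1$ in time $n^{O(d)}$ times a polynomial in the input size. By Theorem 5.2 with $K=2$, the exponent would have to grow linearly in $d$.

For $d=1$ the answer is yes. Apply Theorem 5.3 to the weights $w+g\chi_A$ for integers $g\ge0$. A set $I$ is an improvement exactly when $w(I)-\mathrm{OPT}_0>g\lambda(I)$. If nothing is returned for $g=0$, then $\mathrm{OPT}_1=\mathrm{OPT}_0$. Otherwise binary search finds $g$ such that a set $I$ is returned for $g$ and none for $g+1$. This set has loss one or two, and $w(I)\ge\mathrm{OPT}_0+g+1\ge\mathrm{OPT}_1$.
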